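\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage{babel}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\setX}{\mathbb{X}}
\newcommand{\sigX}{\mathcal{X}}
\newcommand{\setY}{\mathbb{Y}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ass}{\mbox{$\mathbb{P}$-a.s.}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A short proof of stability in V-norm for nonlinear filters with ergodic observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{GW} that nonlinear filters, and more generally normalised products of nonnegative kernels in an ergodic environment, almost surely forget their initial condition at an exponential rate in $V$-norm. Moments are controlled by a scalar recursion, and forgetting follows from a pigeonhole argument on signs together with Jensen's inequality. No coupling or $h$-transform is involved. The proof gives an explicit rate and relaxes the hypothesis that good environments have probability greater than $2/3$ to probability greater than $1/2$. An example shows that this threshold is sharp.

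\textit{Keywords:} Filter stability, nonnegative kernels, random environment, local Doeblin condition, $V$-norm
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a hidden Markov model whose signal moves on a Polish space $\setX$ with transition kernel $f$, and whose observation, given that the signal is at $x$, has density $g(x,\cdot)$ on a Polish space $\setY$. An initial law $\lambda$ and a data sequence $y=(y_0,y_1,\ldots)$ determine the \emph{prediction filters} $\overline{\Pi}_n^\lambda$ and the \emph{filters} $\Pi_n^\lambda$ through $\overline{\Pi}_0^\lambda(y,\cdot)=\lambda$ and
\[
\Pi_n^\lambda(y,\dd x)\propto g(x,y_n)\,\overline{\Pi}_n^\lambda(y,\dd x),\qquad
\overline{\Pi}_{n+1}^\lambda(y,\cdot)=\int\Pi_n^\lambda(y,\dd x)f(x,\cdot).
\]
The filter is called stable if the influence of $\lambda$ disappears as $n\to+\infty$.

For non-compact $\setX$, almost sure exponential stability in total variation was proved under drift and local Doeblin conditions by \citet{Douc2009}. They refined a coupling method of \citet{KV}, which was developed further by \citet{Douc2012}. Total variation does not control moments, and for these one needs the norm $\|m\|_V:=\sup_{|\varphi|\leq V}|m(\varphi)|$, with $V\geq1$ unbounded. \citet{Whiteley2013} obtained stability in this norm for data confined to a suitable subset of $\setY$, and \citet[Theorem 1]{GW} obtained it for stationary ergodic data. The proof of the latter result combines the coupling method with a drift analysis of a triangular array of $h$-transformed kernels.

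Our purpose is to prove that theorem with neither device. The main idea is as follows. The difference of two unnormalised filters is a signed measure $\sigma_k$ which evolves linearly. Suppose that the kernel at time $k$ is minorised on a set $C$. If $\sigma_k(C)\leq0$, then deleting the minorant from the kernel can only increase $\sigma_{k+1}$. After exchanging the two filters if necessary, this sign condition holds at half or more of the relevant times. Hence $\sigma_n$ is dominated by a \emph{single} nonnegative flow which repeatedly loses mass, and Jensen's inequality measures the loss. Beyond basic measure theory, the only result we quote is Birkhoff's ergodic theorem.

Section \ref{sec:generic} contains the setting, the statements and a comparison with earlier proofs. Section \ref{sec:discussion} examines how far the assumptions can be relaxed. The proofs, in Section \ref{sec:proofs}, do not depend on Section \ref{sec:discussion}.

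\section{Nonnegative kernels in a random environment}\label{sec:generic}

\subsection{Definitions and assumptions}

The framework and the assumptions are those of \citet{GW}. Let $(\Omega,\mathcal{F},\P)$ be a complete probability space, $\theta:\Omega\to\Omega$ a measurable map, $\sigX$ the Borel $\sigma$-algebra of $\setX$, and $V:\setX\to[1,+\infty)$ a measurable function. Let $Q^\omega(x,\dd x')$ be a nonnegative kernel on $\setX$, jointly measurable in $(\omega,x)$, and put
\[
Q_0^\omega:=Id,\qquad Q_n^\omega:=Q^\omega Q^{\theta\omega}\cdots Q^{\theta^{n-1}\omega},\quad n\geq1.
\]
We write $m(\varphi)$ for $\int\varphi\,\dd m$, and inequalities between measures are meant setwise. A signed measure with Jordan decomposition $m=m^+-m^-$ has $\|m\|_V=m^+(V)+m^-(V)$.

\begin{enumerate}[label=($A_{\arabic*}$)]
\item\label{H:theta} The map $\theta$ is measure-preserving and ergodic under $\P$.
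\item\label{H:Upsilon} The variable $\Upsilon(\omega):=\sup_x Q^\omega V(x)/V(x)$ satisfies $\E[\log^+\Upsilon]<+\infty$.
\item\label{H:Psi} For some $D\in\sigX$, the variable $\Psi(\omega):=\inf_{x\in D}Q^\omega(x,D)$ satisfies $\E[\log^-\Psi]<+\infty$.
\item\label{H:drift} For some $K\in\mathcal{F}$, $\underline{d}\geq0$ and unbounded measurable $W:\setX\to[0,+\infty)$, each set $C_d:=\{W\leq d\}$ with $d\geq\underline{d}$ has the following properties.
\begin{enumerate}[label=\alph*)]
\item (Local Doeblin condition.) There are random variables $\epsilon_d^-\leq\epsilon_d^+$, almost surely in $(0,+\infty)$, and a probability kernel $\mu_d^\omega$ with $\mu_d^\omega(C_d)=1$, such that
\[
\epsilon_d^-(\omega)\mu_d^\omega(A)\leq Q^\omega(x,A\cap C_d)\leq\epsilon_d^+(\omega)\mu_d^\omega(A),\quad(\omega,x,A)\in\Omega\times C_d\times\sigX.
\]
Moreover $\kappa_d:=\inf_K\epsilon_d^-/\epsilon_d^+\in(0,1]$ and $\E[\log^-(\epsilon_d^-\mu_d(D))]<+\infty$.
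\item (Drift condition.) $V_d:=\sup_{C_d}V$ is finite, and $Q^\omega V(x)\leq e^{-W(x)}V(x)$ whenever $\omega\in K$ and $x\notin C_d$.
\end{enumerate}
\item\label{H:setK} $\P(K)>2/3$.
\end{enumerate}

The admissible initial conditions form the class $\mathcal{M}(D,V)$ of kernels $\nu$ from $\Omega$ to $\setX$ such that, almost surely, $\nu^\omega$ is a probability measure with $\nu^\omega(V)<+\infty$ and $\nu^\omega Q^\omega(D)>0$. The objects of study are
\[
\eta_{\nu,n}^\omega:=\frac{\nu^\omega Q_n^\omega}{\nu^\omega Q_n^\omega(\setX)}.
\]
We use the abbreviations
\[
U:=1\vee\Upsilon,\qquad\psi:=1\wedge\Psi,\qquad Z:=U/\psi,\qquad l:=\E[\log Z],\qquad p:=\P(K\cap\theta^{-1}K).
\]
Note that $0\leq l<+\infty$ under \ref{H:Upsilon} and \ref{H:Psi}. The next lemma shows that $\eta_{\nu,n}^\omega$ is well defined.

\begin{lemma}\label{lem:prelim}
Assume \ref{H:theta}--\ref{H:Psi}. If $\nu\in\mathcal{M}(D,V)$ then, almost surely, for all $n\geq1$,
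\[
0<\nu^\omega Q^\omega(D)\prod_{k=0}^{n-1}\psi(\theta^k\omega)\leq\nu^\omega Q_n^\omega(D)\leq\nu^\omega Q_n^\omega(\setX)\leq\nu^\omega Q_n^\omega(V)<+\infty.
\]
\end{lemma}
\begin{proof}
Almost surely, $0<\psi(\theta^k\omega)\leq1$ and $U(\theta^k\omega)<+\infty$ for every $k$. Iterate the inequalities $Q^\omega\ind_D\geq\psi(\omega)\ind_D$ and $Q^\omega V\leq U(\omega)V$, and use $\ind_D\leq1\leq V$.
\end{proof}

\subsection{Instances of the general setup}

Let $\theta$ be the shift on $\Omega=\setY^\naturals$, write $\omega=(y_0,y_1,\ldots)$, and let $\P$ be the completed law of the data, which need not come from the model. The choice $Q^\omega(x,\dd x')=f(x,\dd x')g(x',y_1)$ with $\nu^\omega=\Pi_0^\lambda(\omega,\cdot)$ gives $\eta_{\nu,n}^\omega=\Pi_n^\lambda(\omega,\cdot)$. The choice $Q^\omega(x,\dd x')=g(x,y_0)f(x,\dd x')$ with $\nu^\omega=\lambda$ gives $\eta_{\nu,n}^\omega=\overline{\Pi}_n^\lambda(\omega,\cdot)$. Models satisfying the assumptions can be found in \citet[Section 3]{GW}.

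\subsection{Statements of the main results}

Since $p\geq2\P(K)-1$, we have $p>0$ as soon as $\P(K)>1/2$, and in particular under \ref{H:setK}. The following statement therefore contains \citet[Theorem 1]{GW}, which asserts \eqref{eq:main} under \ref{H:theta}--\ref{H:setK}.

\begin{thm}\label{thm:main}
Assume \ref{H:theta}--\ref{H:drift} and $p>0$. For some constant $\rho\in(0,1)$, every pair $\nu,\tilde\nu\in\mathcal{M}(D,V)$ satisfies
\begin{equation}\label{eq:main}
\lim_{n\to+\infty}\rho^{-n}\|\eta_{\nu,n}^\omega-\eta_{\tilde\nu,n}^\omega\|_V=0,\quad\ass
\end{equation}
Specifically, if $d\geq\underline{d}\vee2$ and $d>4l/p$, then any $\rho\in\big(e^{-\kappa_d(p/2-2l/d)},1\big)$ will do.
\end{thm}

The theorem follows at once from a moment bound and a finite-time estimate.

\begin{prop}\label{prop:moment}
Assume \ref{H:theta}--\ref{H:drift} and $\P(K)>0$. For each $\nu\in\mathcal{M}(D,V)$,
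\[
\lim_{n\to+\infty}n^{-1}\log\eta_{\nu,n}^\omega(V)=0,\quad\ass
\]
\end{prop}

\begin{prop}\label{prop:forget}
Assume \ref{H:theta}--\ref{H:drift}, and let $d\geq\underline{d}\vee2$ and $\nu,\tilde\nu\in\mathcal{M}(D,V)$. Almost surely, for all $n\geq1$,
\begin{equation}\label{eq:forget}
\|\eta_{\nu,n}^\omega-\eta_{\tilde\nu,n}^\omega\|_V\leq4\,\eta_{\nu,n}^\omega(V)\,\eta_{\tilde\nu,n}^\omega(V)\,e^{-\kappa_dJ_n^\omega/2}\bigg(c^\omega\prod_{k=0}^{n-1}Z(\theta^k\omega)\bigg)^{2\kappa_d/d},
\end{equation}
where
\[
J_n^\omega:=\sum_{k=0}^{n-2}\ind_{K\cap\theta^{-1}K}(\theta^k\omega),\qquad
c^\omega:=\frac{\nu^\omega(V)}{\nu^\omega Q^\omega(D)}\vee\frac{\tilde\nu^\omega(V)}{\tilde\nu^\omega Q^\omega(D)}<+\infty.
\]
\end{prop}

\subsubsection*{Comparison with \citet{GW}}

The division into two propositions is taken from that paper, and Proposition \ref{prop:moment} is equivalent to its Proposition 1. There it is proved by representing $\eta_{\nu,n}^\omega$ through Markov kernels which depend on the horizon $n$, and iterating a drift inequality for Lyapunov functions which also depend on $n$. We find that the single ratio $\nu^\omega Q_n^\omega(V)/\nu^\omega Q_n^\omega(D)$ obeys a one-step affine inequality, built from essentially the same constants. The treatment of such recursions with stationary coefficients is standard; see \citet{Brandt}.

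\subsubsection*{Comparison with \citet{Douc2009} and \citet{Douc2012}}

The counterpart of Proposition \ref{prop:forget} in \citet{GW} is adapted from these works, and refers to the second of them for three of its steps. The method runs two copies of the chain on $\setX^2$, proves a coupling inequality, and divides the pairs of paths into two classes according to the time spent outside $C_d\times C_d$, using auxiliary thresholds. Here the sign argument replaces the coupling, and Jensen's inequality replaces the division into classes.

We retain two elementary estimates from that method: the lower bound through $D$ in Lemma \ref{lem:prelim}, and the exponential moment bound \eqref{eq:expmoment}. The threshold $1/2$ for the frequency of good observations already appears, for total variation, in \citet[Theorem 1]{Douc2009}. Subtracting a rank-one minorant from a nonnegative kernel is also classical \citep{Nummelin}. What we have not seen elsewhere is the choice of the subtraction times by the sign of $\sigma_k(C_d)$.

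\subsubsection*{Comparison with later work}

General $V$-norm stability theorems for nonnegative semigroups have since been proved by \citet{BCGM} and \citet{DHJ}. They pass to auxiliary Markov operators and apply a Harris-type contraction, as in \citet{HM}. Their hypotheses are homogeneous or uniform in time, whereas \ref{H:Upsilon}--\ref{H:drift} give only logarithmic integrability, and drift only on $K$. We know of no earlier proof of \eqref{eq:main} in the present generality other than the original one.

\section{Discussion}\label{sec:discussion}

\subsection{Sharpness of the threshold}

\begin{prop}
There is a model which satisfies \ref{H:theta}--\ref{H:drift} with $\P(K)=1/2$ and $V\equiv1$, and a pair $\nu,\tilde\nu\in\mathcal{M}(D,V)$, such that $\liminf_nn^3\|\eta_{\nu,n}^\omega-\eta_{\tilde\nu,n}^\omega\|_V>0$ for every $\omega$.
\end{prop}

\begin{proof}
Let $\P$ be uniform on $\Omega=\{0,1\}$, with $\theta\omega=1-\omega$ and $K=\{1\}$, so that \ref{H:theta} holds. On $\setX=\mathbb{Z}$ take $W(x)=x\vee0$, $D=\{0\}$, $\underline{d}=0$ and
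\begin{gather*}
\nu(z)=2^{-|z|}/3,\qquad w(z)=|z|/(|z|+1),\qquad q(z)=(1-w(z))\nu(z),\\
Q^\omega(x,\{z\})=e^{-2\omega W(x)}\big[w(z)\ind\{z=-x\}+q(z)\big].
\end{gather*}
Then $Q^\omega(x,\setX)\leq2e^{-2\omega W(x)}$ and $\Psi=1/3$, which gives \ref{H:Upsilon}, \ref{H:Psi} and \ref{H:drift}b). Only finitely many pairs $x,z\in C_d$ have $z=-x$, so $Q^\omega(x,\{z\})/q(z)$ is bounded away from $0$ and $+\infty$ on $C_d\times C_d$. This gives \ref{H:drift}a), with $\mu_d^\omega\propto q\ind_{C_d}$.

Let $\tilde\nu(z)\propto(1+|z|)^{-2}$. Any symmetric probability measure $\xi$ satisfies $\xi Q^\omega\leq w\xi+q$. Hence $\nu Q^\omega\leq\nu$ and $\tilde\nu Q^\omega\leq\tilde\nu+\nu$, and by induction
\[
\nu Q_n^\omega\leq\nu,\qquad\tilde\nu Q_n^\omega\leq\tilde\nu+n\nu.
\]
For $j\geq1$, one of the two paths alternating between $j$ and $-j$ is at $-j$ whenever the environment is in $K$. This path alone gives
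\[
\xi Q_n^\omega(\{\pm j\})\geq\xi(j)w(j)^n\geq\xi(j)e^{-n/j}.
\]
Taking $(\xi,j)=(\nu,\lceil\sqrt n\,\rceil)$ and then $(\xi,j)=(\tilde\nu,n)$, we obtain
\[
\eta_{\nu,n}^\omega(\{\pm n\})\leq2^{-n}e^{O(\sqrt n)},\qquad\eta_{\tilde\nu,n}^\omega(\{\pm n\})\geq\frac{\tilde\nu(n)}{e(n+1)}.\qedhere
\]
\end{proof}

\subsection{Concluding remarks}

The proof of Theorem \ref{thm:main} needs \ref{H:drift} at just one level $d$. Indeed, any $d$ as in the theorem satisfies $d\,\P(K)>l$, which is all that Section \ref{sec:proof_moment} requires.

The integrability condition in \ref{H:drift}a), which \citet{GW} single out as their main addition to the hypotheses of \citet{Douc2009}, can moreover be weakened to $\mu_d^\omega(D)>0$ almost surely. It is used only in Section \ref{sec:proof_moment}. In the notation of that section, choose $\tau\in(0,1]$ so small that $K':=K\cap\{T\geq\tau\}$ satisfies $d\,\P(K')>l$. Since $r_{k+1}\leq Z_kr_k$ for every $k\geq1$, the recursion \eqref{eq:affine} also holds with $\alpha=Ze^{-d\ind_{K'}}$ and $B=V_dU/\tau$, and the rest of the argument is unchanged.

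\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Once $d\geq\underline{d}$ is chosen, we write $C:=C_d$ and $\kappa:=\kappa_d$. We fix $\omega$ outside a null set and drop it from the notation. A subscript $k$ on a function of the environment means evaluation at $\theta^k\omega$, as in $U_k=U(\theta^k\omega)$. We also put
\[
L_k:=Q^{\theta^k\omega},\qquad\zeta_k:=\epsilon_d^-(\theta^k\omega)\,\mu_d^{\theta^k\omega},\qquad\chi_k:=\ind_K(\theta^k\omega),\qquad b_k(x):=\chi_k\ind_{C^c}(x).
\]
Let $m_k:=\nu^\omega Q_k^\omega$ and $\eta_k:=\eta_{\nu,k}^\omega$, so that $m_{k+1}=m_kL_k$, and define $\tilde m_k$, $\tilde\eta_k$ likewise from $\tilde\nu$. The definition of $U$ and \ref{H:drift}b) give
\begin{equation}\label{eq:drift}
L_kV\leq U_k\,e^{-db_k}\,V,
\end{equation}
while \ref{H:drift}a) gives
\begin{equation}\label{eq:LD}
\kappa\chi_k\,L_k(x,A\cap C)\leq\zeta_k(A)\leq L_k(x,A),\qquad x\in C,\ A\in\sigX.
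\end{equation}

\subsection{Proof of Proposition \ref{prop:moment}}\label{sec:proof_moment}

Choose $d\geq\underline{d}$ with $a:=d\,\P(K)-l>0$, and let $T:=1\wedge\big(\epsilon_d^-\mu_d(D)\big)$. For $k\geq1$ set $r_k:=m_k(V)/m_k(D)$. By Lemma \ref{lem:prelim}, $1\leq\eta_k(V)\leq r_k<+\infty$. From \eqref{eq:drift}, the definition of $\psi$ and \eqref{eq:LD},
\begin{align*}
m_{k+1}(V)&\leq U_ke^{-d\chi_k}\,m_k(V)+U_kV_d\,m_k(C),\\
m_{k+1}(D)&\geq\max\{\psi_k\,m_k(D),\;T_k\,m_k(C)\}.
\end{align*}
Divide the first line by $m_{k+1}(D)$, using one of the two lower bounds for each term:
\begin{equation}\label{eq:affine}
r_{k+1}\leq\alpha_kr_k+B_k,\qquad\text{where}\quad\alpha:=Ze^{-d\ind_K},\quad B:=V_dU/T.
\end{equation}
Both $\log\alpha$ and $\log B$ are integrable, and $\E[\log\alpha]=-a$. By Birkhoff's theorem, almost surely $G_n:=(\alpha_0\cdots\alpha_{n-1})^{-1}=e^{an+o(n)}$. Also $B_n=e^{o(n)}$, because the averages of $\log B_k$ converge to a finite limit. Multiplying \eqref{eq:affine} by $G_{k+1}$ and summing, we get, since $a>0$,
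\[
G_nr_n\leq G_1r_1+\sum_{k=1}^{n-1}G_{k+1}B_k=e^{an+o(n)}.
\]
Thus $1\leq\eta_n(V)\leq r_n\leq e^{o(n)}$.\qed

\subsection{Proof of Proposition \ref{prop:forget}}

Fix $n\geq1$ and define signed measures of finite $V$-norm by
\[
\sigma_k:=\frac{m_k}{m_n(V)}-\frac{\tilde m_k}{\tilde m_n(V)},\qquad0\leq k\leq n.
\]
They satisfy $\sigma_{k+1}=\sigma_kL_k$. As $\sigma_n(V)=0$, we have $|\sigma_n(\setX)|\leq\|\sigma_n\|_V=2\sigma_n^+(V)$. From $\sigma_n=\eta_n/\eta_n(V)-\tilde\eta_n/\tilde\eta_n(V)$ we get $\eta_n-\tilde\eta_n=\eta_n(V)\,[\sigma_n-\sigma_n(\setX)\tilde\eta_n]$, and so
\begin{equation}\label{eq:reduce}
\|\eta_n-\tilde\eta_n\|_V\leq4\,\eta_n(V)\,\tilde\eta_n(V)\,\sigma_n^+(V).
\end{equation}
It remains to bound $\sigma_n^+(V)$.

\paragraph{The sign argument.}
Exchanging $\nu$ and $\tilde\nu$ leaves \eqref{eq:forget} unchanged and reverses the sign of every $\sigma_k$. We may therefore assume that the set
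\[
S:=\{0\leq k\leq n-2:\ \chi_k=\chi_{k+1}=1,\ \sigma_k(C)\leq0\}
\]
has at least $J_n/2$ elements. Delete the minorant at these times, by setting
\[
R_k(x,\cdot):=L_k(x,\cdot)-\ind_S(k)\ind_C(x)\,\zeta_k.
\]
By \eqref{eq:LD} the kernels $R_k$ are nonnegative, so they preserve inequalities between signed measures. By the definition of $S$,
\[
\sigma_{k+1}=\sigma_kR_k+\ind_S(k)\,\sigma_k(C)\,\zeta_k\leq\sigma_kR_k.
\]
Starting from $\sigma_0\leq\nu/m_n(V)$, induction gives $\sigma_n\leq\nu R_0\cdots R_{n-1}/m_n(V)$. A nonnegative measure which dominates $\sigma_n$ also dominates $\sigma_n^+$, so
\begin{equation}\label{eq:dominate}
\sigma_n^+(V)\leq\frac{\nu R_0\cdots R_{n-1}(V)}{m_n(V)}.
\end{equation}

\paragraph{The loss of mass.}
On $\setX^{n+1}$, define a probability measure $\Gamma$ and a counting variable $N$ by
\[
\Gamma(\dd x_{0:n}):=\frac{V(x_n)}{m_n(V)}\,\nu(\dd x_0)\prod_{k=0}^{n-1}L_k(x_k,\dd x_{k+1}),\qquad N:=\sum_{k=0}^{n-1}b_k(x_k).
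\]
Integrating out $x_n,\ldots,x_1$ in turn with \eqref{eq:drift}, and then applying Lemma \ref{lem:prelim},
\begin{equation}\label{eq:expmoment}
\Gamma(e^{dN})\leq\frac{\nu(V)}{m_n(V)}\prod_{k=0}^{n-1}U_k\leq c\prod_{k=0}^{n-1}Z_k.
\end{equation}
For $k\in S$ we have $\chi_k=\chi_{k+1}=1$, so $\ind_C(x)\ind_C(x')\geq1-b_k(x)-b_{k+1}(x')$. With \eqref{eq:LD} and $1-t\leq e^{-t}$, this yields
\[
R_k(x,\dd x')\leq\big[1-\kappa\ind_C(x)\ind_C(x')\big]L_k(x,\dd x')\leq e^{-\kappa[1-b_k(x)-b_{k+1}(x')]}L_k(x,\dd x').
\]
For $k\notin S$ we have $R_k=L_k$. Insert these bounds in \eqref{eq:dominate}, noting that each $b_k(x_k)$ occurs at most twice. Jensen's inequality, which applies because $2\kappa/d\leq1$, then gives
\[
\sigma_n^+(V)\leq e^{-\kappa|S|}\,\Gamma(e^{2\kappa N})\leq e^{-\kappa J_n/2}\,\Gamma(e^{dN})^{2\kappa/d}.
\]
Together with \eqref{eq:reduce} and \eqref{eq:expmoment}, this proves \eqref{eq:forget}.\qed

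\subsection{Proof of Theorem \ref{thm:main}}

Take $d\geq\underline{d}\vee2$ with $d>4l/p$. By Birkhoff's theorem, $J_n/n\to p$ and $n^{-1}\sum_{k<n}\log Z_k\to l$ almost surely. Since $\P(K)\geq p>0$, Proposition \ref{prop:moment} shows that $\eta_n(V)\tilde\eta_n(V)=e^{o(n)}$ almost surely. Proposition \ref{prop:forget} now gives
\[
\limsup_{n\to+\infty}\frac1n\log\|\eta_{\nu,n}^\omega-\eta_{\tilde\nu,n}^\omega\|_V\leq-\kappa_d\Big(\frac p2-\frac{2l}{d}\Big)<0,\quad\ass
\]
The bound does not depend on $\omega$, $\nu$ or $\tilde\nu$, and \eqref{eq:main} follows for every $\rho$ in the stated interval.\qed

\end{document}
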